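\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Compressed Sensing with Fully Learned Convolutional Generators:\\ Training from a Large Output Bias Creates a Smoothness Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Veen et al.\ found experimentally that an untrained DCGAN generator reconstructs images from few linear measurements. Existing proofs that gradient descent on a convolutional generator recovers smooth images rely on fixed interpolation filters. DCGAN has none, and its infinite-width tangent kernel needs $\Omega(n)$ Gaussian measurements to recover one low-frequency cosine on $n$ pixels. We prove that training can supply the missing prior. We study a wide DCGAN-type ReLU generator of depth $\log_4 n$, without normalization layers or an output nonlinearity. Its filters start as zero-mean Gaussians, its output weights at zero, and its output bias at a large value. All parameters share one step size. For images of smoothness $\alpha\in(0,1]$, $m$ Gaussian measurements with little or no noise, and suitable hyperparameters, one pass of unregularized stochastic gradient descent with output averaging has mean squared error $(\mathrm{polylog}(n)/m)^{2\alpha/5}$. With learned regularization on the output layer and width at least $\mathrm{poly}(n)$, full-batch gradient descent has error $(\mathrm{polylog}(n)/m)^{\alpha}$, which is minimax optimal up to logarithms. Neither result needs an upper bound on the width.
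\end{abstract}

\section{Introduction}

In compressed sensing an unknown image $x^*\in\R^n$ must be recovered from $m\ll n$ measurements
\begin{equation}
y=Ax^*+\eta .
\end{equation}
Throughout, $A\in\R^{m\times n}$ has i.i.d.\ $\mathcal N(0,1/m)$ entries and $\eta$ is noise. Recovery requires a prior on $x^*$. Bora et al.~\cite{bora} took the prior from a pre-trained generator. Building on the Deep Image Prior~\cite{dip}, Van Veen et al.~\cite{csdip} dispensed with pre-training. Their method, CS-DIP, fits the weights of a randomly initialized DCGAN generator~\cite{dcgan} to $y$. They also introduced \emph{learned regularization}, which pulls the weights of each layer toward a learned mean.

Their theorem shows that a wide one-hidden-layer network can fit any measurements. It does not show that the output is close to $x^*$. For that they offered a hypothesis: the convolutional structure of the generator favors smooth images. Heckel and Soltanolkotabi~\cite{hs1,hs2} proved this for two-layer generators with a \emph{fixed} interpolation filter. In DCGAN, however, every filter is learned, and there the evidence points the other way. The preference for smooth images was observed to vanish as the width grows~\cite{hs1}, and the infinite-width tangent kernel has a checkerboard structure~\cite{order}. The deep image prior has therefore been attributed mainly to fixed filters~\cite{hs1,devil}.

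This leaves open the question behind~\cite{csdip}. Can gradient descent on a deep, arbitrarily wide generator with only learned filters do compressed sensing? We show that it can. A random transposed convolution scrambles the direction of each feature vector, but it \emph{interpolates} the squared lengths of these vectors. Independent zero-mean output weights do not see this. Once the output layer has been trained to produce a constant image, it reads off the lengths, and the hidden layers act as a multiscale interpolation scheme. A large initial output bias forces the network to learn such a constant.

\textbf{Our Contributions:}
\begin{itemize}
\item In Section~\ref{sec:alg} we describe a version of CS-DIP with $\log_4n$ learned transposed convolutions, no normalization layers, a linear output, and a large initial output bias. Neither the architecture nor the objective contains a fixed smoothing filter or a smoothness penalty.
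\item In Theorem~\ref{thm:sgd} we prove that, with suitable hyperparameters, one pass of unregularized stochastic gradient descent recovers smooth images to any fixed accuracy from $\mathrm{polylog}(n)$ measurements, at every width above $\mathrm{polylog}(n)$. The infinite-width tangent kernel of the same network needs $\Omega(n)$ measurements, so the separation is superpolynomial.
\item In Theorem~\ref{thm:gd} we add learned regularization on the output layer. At width at least $\mathrm{poly}(n)$, full-batch gradient descent then attains the minimax rate for smoothness $\alpha\le1$, up to logarithms, in $\mathrm{poly}(n)$ iterations.
\end{itemize}

\section{Background}

\subsection{Compressed Sensing: Untrained Generators}

For under-parameterized generators such as the deep decoder~\cite{decoder}, the number of measurements can be bounded by counting parameters. Jagatap and Hegde~\cite{jh} analyze projected gradient descent in this setting, given a projection onto the range of the generator.

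The work closest to ours is that of Heckel and Soltanolkotabi~\cite{hs2}. They prove that gradient descent recovers smooth signals from Gaussian measurements with the over-parameterized generator $\mathrm{ReLU}(UC)v$. Only $C$ is trained, and the prior comes from the spectrum of the fixed convolution $U$. Jahn and Jin~\cite{jj} prove optimality of early stopping for generators of this kind. Buskulic, Fadili and Qu\'eau~\cite{bfq} treat more general networks and losses, and bound the signal error under a restricted injectivity assumption. These analyses all take their convergence from the Jacobian at initialization. To our knowledge, no earlier result shows that gradient training of a deep generator with only learned filters recovers smooth images from few measurements.

\subsection{Wide Networks: The Kernel Regime and Beyond}

In the kernel regime a network behaves like its linearization at initialization~\cite{ntk,yang}. Jacot et al.~\cite{order} identified the checkerboard structure of the tangent kernel of transposed convolutions. Our lower bound for that regime is a short consequence of this structure, and we include it for comparison. Separations between trained networks and kernels are known for other problems, such as learning functions of a few directions~\cite{dls}.

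We use several earlier ideas. Random convolutions average variances over space~\cite{xiao}. An average of random ReLU units computes a Euclidean norm, a fact used for depth separation in~\cite{sl,rzg}. Our perturbation lemma adapts the method of Allen-Zhu, Li and Song~\cite{als} to shared filters and to output weights that depend on them. Our analysis of stochastic gradient descent extends the comparison arguments of~\cite{cg,jt} to a moving reference point.

\section{Proposed Algorithm}\label{sec:alg}

Let $\mathbb T_l=(\Z/2^l\Z)^2$. Images are indexed by $\mathbb T_L$, so $n=4^L$, and we assume $L\ge2$. The generator has $c$ channels and a fixed input $z\in\R^c$. Set $h_0=z$ on the single point of $\mathbb T_0$. For $l=1,\dots,L$ and $p\in\mathbb T_l$, define
\begin{equation}\label{eq:net}
g_l(p)=\sum_{\substack{i\in\{0,1,2,3\}^2\\ i\equiv p \ (\mathrm{mod}\ 2)}}W_{l,i}\,h_{l-1}\Big(\frac{p-i}{2}\Big),\qquad h_l(p)=\mathrm{ReLU}(g_l(p)),
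\end{equation}
where $W_{l,i}\in\R^{c\times c}$. This is the $4\times4$, stride-two transposed convolution of DCGAN, with periodic boundary. We call the four points $(p-i)/2$, counted with multiplicity, the \emph{parents} of $p$. The output is
\[
G(z;w)_p=\ip{v}{h_L(p)}+b,\qquad w=(\theta,v,b),\quad \theta=(W_{l,i})_{l,i}.
\]

\subsection{CS-DIP with a Large Output Bias}

We draw the entries of $\theta_0$ i.i.d.\ from $\mathcal N(0,1/(2c))$, which is the usual variance-preserving scale, and set
\[
v_0=0,\qquad b_0=-B .
\]
Equivalently, one may start from zero bias and add the known constant $B$ to every pixel, by replacing $y$ with $y+BA\one$. Writing $A_0,\dots,A_{m-1}$ for the rows of $A$, the loss is
\[
\mathcal L(w)=\frac1{2n}\|y-AG(z;w)\|^2=\frac1m\sum_{t=0}^{m-1}\mathcal L_t(w),\qquad
\mathcal L_t(w)=\frac m{2n}\big(y_t-\ip{A_t}{G(z;w)}\big)^2 .
\]
The first algorithm makes one pass over the measurements:
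\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\frac{\gamma_t}{\|z\|^2}\nabla\mathcal L_t(w_t),\qquad 0\le t<T=m .
\end{equation}
All parameters share the step size. It takes one value for $t<m/2$ and a larger value afterwards. Gradients are computed by backpropagation with $\mathrm{ReLU}'(0)=0$.

\subsection{Learned Regularization}

The learned regularizer of~\cite{csdip} penalizes the squared distance of each layer's weights from a scalar mean $\mu$, estimated from fitted weights. We apply it to the output layer only, and we estimate $\mu$ from the current iterate, so that no other images are needed. The second algorithm is
\begin{equation}\label{eq:gd}
w_{t+1}=w_t-\frac{\gamma}{\|z\|^2}\nabla\big(\mathcal L+\lambda_L LR\big)(w_t),\qquad
LR(w)=\min_{\mu\in\R}\|v-\mu\one\|^2,\qquad 0\le t<T .
\end{equation}
The penalty acts across channels and does not refer to pixel positions. Both algorithms return the average $\hat x$ of $G(z;w_t)$ over $T/2\le t<T$.

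\section{Theoretical Results}\label{sec:theory}

Write $|x|^2=\|x\|^2/n$, so that $|\hat x-x^*|^2$ is the per-pixel mean squared error. For $\alpha\in(0,1]$ let
\[
\mathcal X_\alpha=\Big\{x:\ |x|\le1,\ \ |x(\cdot+d)-x|\le\big(\|d\|_\infty/2^L\big)^\alpha\ \text{ for all }d\in\Z^2\Big\}.
\]
Up to scaling, this class contains the periodic $\alpha$-H\"older images. For $\alpha=1/2$ it contains bounded images of bounded total variation, so edges are allowed. Below, $C_0$ is a numerical constant and $k=4^J$, with $J\ge0$ an integer, is the target resolution. Probabilities are over $A$ and $\theta_0$.

\begin{theorem}[No regularization]\label{thm:sgd}
Suppose that $k^{5/2}L^{C_0}\le m\le n$ and $c\ge(kL)^{C_0}$. There are values of $B$, $\|z\|$ and the two step sizes, depending only on $(\alpha,k,m,n)$, with the following property. For every fixed $x^*\in\mathcal X_\alpha$ and every fixed $\eta$ with $\|\eta\|^2/n\le k^{-\alpha}$, the output of~\eqref{eq:sgd} satisfies
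\[
|\hat x-x^*|^2\le C_0k^{-\alpha}
\]
with probability at least $0.9$.
\end{theorem}

\begin{theorem}[Learned regularization]\label{thm:gd}
Suppose that $kL^{C_0}\le m\le n$ and $c\ge n^{C_0}$. There are values of $B$, $\|z\|$, $\gamma$, $\lambda_L$ and $T\le n^{C_0}$, depending only on $(\alpha,k,n)$, with the following property. For every fixed $x^*\in\mathcal X_\alpha$ and every fixed $\eta$ with $\|\eta\|^2/n\le k^{-\alpha}$, the output of~\eqref{eq:gd} satisfies
\[
|\hat x-x^*|^2\le C_0k^{-\alpha}
\]
with probability at least $1-2/n$.
\end{theorem}

The largest admissible $k$ gives errors $O((L^{C_0}/m)^{2\alpha/5})$ and $O((L^{C_0}/m)^{\alpha})$ respectively. The hyperparameters are given explicitly in Appendix~\ref{app:A}, and none of them depends on the width.

We compare these bounds with two lower bounds. Call a matrix on $\mathbb T_l$ \emph{dyadic} if its $(p,p')$ entry depends only on the largest $j\le l$ with $p\equiv p'\pmod{2^j}$. The infinite-width tangent kernel $K$ of our generator is dyadic (\cite{order}; see Appendix~\ref{sec:prelim}). This holds for zero or independent centered Gaussian output weights, and for any layer-wise learning rates. Gradient descent on the linearized network, stochastic or not, stays in $x_0+\mathrm{range}(KA^T)$, where $x_0$ is the initial output.

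\begin{proposition}\label{prop:lower}
Let $\eta=0$.
\begin{enumerate}
\item[(a)] Let $K$ be dyadic, and let $x_0$ be independent of $A$ with $\E x_0$ a constant image. Let $x^*_p=\cos(2\pi p_1/2^L)/(2\pi)$, which lies in every $\mathcal X_\alpha$. Every estimate $\hat x\in x_0+\mathrm{range}(KA^T)$ satisfies
$\E|\hat x-x^*|^2\ge\big(1-\frac{4m}{3n}\big)|x^*|^2$.
\item[(b)] Let $m\le n/25$. For every estimator there is an $x^*\in\mathcal X_\alpha$ such that $|\hat x-x^*|^2\ge m^{-\alpha}/C_0$ with probability at least $1/4$.
\end{enumerate}
\end{proposition}

By (a), the smoothness prior in Theorem~\ref{thm:sgd} is absent from the limiting tangent kernel at initialization. It is produced by training. By (b), Theorem~\ref{thm:gd} is optimal up to logarithms.

The proofs rest on the following mechanism. Let $S$ be the operator that assigns to each point the average over its four parents. Although the filters have mean zero, $\|h_l\|^2\approx S\|h_{l-1}\|^2$. Suppose we multiply each feature vector $h_l(q)$ by $1+a_l(q)$. A change of about $\|a_l\|$ in the filters of layer $l+1$ achieves this, because the feature vectors of a level are linearly independent. To first order, the lengths at the last level then change by $S^{L-l}a_l$. In order to cancel the bias, the output layer learns to compute $B$ times that length. The network can then cheaply add images of the form
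\[
B\sum_l S^{L-l}a_l .
\]
This is a multilevel expansion of the kind used in multigrid methods~\cite{bpx}, and smooth images have small coefficients in it. The filters move only a short distance. The tangent kernel changes because the output weights become correlated with the features.

\section{Conclusion}

We proved that a deep, wide generator with only learned filters recovers smooth images from few Gaussian measurements when it is trained from a large output bias. Fixed interpolation filters are therefore not necessary for a deep image prior. With learned regularization on the output layer, the rate is nearly optimal.

The results do not cover the exact implementation of~\cite{csdip}. We use periodic boundaries, a linear $1\times1$ output layer, no normalization, and gradient descent in place of RMSProp. The constant $C_0$ is large, so the bounds are asymptotic. The rates are also attainable by linear smoothing, so they do not explain gains over sparsity-based methods. We do not know whether the large bias can be removed, or whether unregularized training attains the minimax rate.

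\appendix

\section{Proof of Section~\ref{sec:theory}: Recovery Guarantees}\label{app:A}

We fix notation in Section~\ref{sec:notation} and make preliminary calculations in Section~\ref{sec:prelim}. Section~\ref{sec:lemmas} states three lemmas, which are proved in Appendix~\ref{app:B}. The remaining sections deduce the results of Section~\ref{sec:theory}.

\subsection{Notation}\label{sec:notation}

The letter $C$ and the notation $O(\cdot)$ stand for numerical constants that do not depend on $C_0$. Since $L^{C_0}\le4^L$, taking $C_0$ large makes $L$ exceed any given constant. We use this without comment. Put $\Lambda=L^{11}$ and $\eps=k^{-\alpha/2}$.

Norms of parameters are Euclidean, and norms of Jacobians and of $A$ are spectral. For images, $(x,x')=\ip x{x'}/n$. For a field $f:\mathbb T_l\to\R^c$, put $\|f\|_*=\max_p\|f(p)\|$. We write the convolution in~\eqref{eq:net} as $W_lh_{l-1}$.

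From now on $g_l$ and $h_l$ are computed from the unit input $z/\|z\|$, and at $\theta_0$ unless stated otherwise. We write $h_p(\theta)$ for $h_L(p)$ at $\theta$, and $Dh_p(\theta)$ for its Jacobian as computed by backpropagation. By homogeneity,
\[
G_p=\ip{\nu}{h_p(\theta)}+b,\qquad \nu=\|z\|v .
\]

\subsection{Preliminaries}\label{sec:prelim}

Let $\Gamma_l(p,p')=\ip{h_l(p)}{h_l(p')}$. For a matrix $\Gamma$ on $\mathbb T_{l-1}$ define
\[
(\mathcal A\Gamma)(p,p')=\begin{cases}\frac14\sum_{i\equiv p}\Gamma\big(\frac{p-i}2,\frac{p'-i}2\big)&\text{if }p\equiv p'\pmod 2,\\0&\text{otherwise.}\end{cases}
\]
Given the earlier layers, the $c$ channels of $\sqrt{c/2}\,g_l$ are i.i.d.\ centered Gaussian fields with covariance $\mathcal A\Gamma_{l-1}$. If $Y,Y'$ are centered and jointly Gaussian, with standard deviations $\sigma,\sigma'$ and correlation $t$, then
\begin{equation}\label{eq:kappa}
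2\,\E\,Y_+Y'_+=\sigma\sigma'\kappa(t),\qquad \kappa(t)=t+\frac1\pi\int_t^1\arccos t'\,dt' .
\end{equation}
The function $\kappa$ is $1$-Lipschitz and $\kappa(0)=1/\pi$.

Define $K_0=1$ and $K_l=\kappa(\mathcal AK_{l-1})$, with $\kappa$ applied entrywise. Let $t_0=0$ and $t_{j+1}=\kappa(t_j)$, which is an increasing sequence. By induction,
\[
K_l(p,p')=\sum_{j=0}^{l-1}(t_{j+1}-t_j)\,\mathbb I\{p\equiv p'\ (\mathrm{mod}\ 2^j)\}+(1-t_l)\,\mathbb I\{p=p'\}.
\]
Every term is positive semidefinite. On $[0,1]$ we have $\arccos t\le\frac\pi2\sqrt{1-t}$, so $\kappa(t)-t\le\frac12(1-t)^{3/2}$. This gives $(1-t_{j+1})^{-1/2}\le(1-t_j)^{-1/2}+\frac12$, and hence
\begin{equation}\label{eq:mineig}
\lambda_{\min}(K_l)\ge(1+l/2)^{-2}.
\end{equation}
The infinite-width tangent kernel is given by the standard layer-wise recursion~\cite{ntk,order,yang}. That recursion uses only $\mathcal A$, linear combinations, and entrywise products and functions. Each of these preserves dyadic matrices, so the tangent kernel is dyadic.

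All rows of $K_L$ have the same average $\lambda\in[1/\pi,1]$. We use two reference output vectors,
\[
e_1=\frac{\bar h}{\lambda}\quad\text{with}\quad\bar h=\frac1n\sum_ph_p(\theta_0),\qquad\qquad e_2=\sqrt{\pi/c}\;\one .
\]
Theorem~\ref{thm:sgd} uses $e=e_1$ and Theorem~\ref{thm:gd} uses $e=e_2$. Let $\J$ be the matrix with rows $\J_p=e^TDh_p(\theta_0)$.

\subsection{Lemmas for controlling the output and the Jacobian}\label{sec:lemmas}

Assume that
\begin{equation}\label{eq:standing}
n^{-5}\le\omega\le\Lambda^{-9},\qquad c\ge\omega^{-10},\qquad k\le1/\omega,\qquad J<L .
\end{equation}
With probability at least $1-1/n$ over $\theta_0$, the following lemmas hold together for both choices of $e$.

\begin{lemma}[Flat output]\label{lem:flat}
We have $\|e\|\le2$, and for all $p$, $\|h_p(\theta_0)\|\le2$ and $|\ip e{h_p(\theta_0)}-1|\le\omega^2$.
\end{lemma}

\begin{lemma}[Perturbation]\label{lem:pert}
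For all $p$ and all $\theta$ with $\|\theta-\theta_0\|\le\omega$,
\begin{align*}
\|Dh_p(\theta)\|&\le\Lambda, & \|h_p(\theta)-h_p(\theta_0)\|&\le\Lambda\omega,\\
\|e^TDh_p(\theta)-\J_p\|&\le\Lambda\omega^{1/3}, & |\ip e{h_p(\theta)-h_p(\theta_0)}-\J_p(\theta-\theta_0)|&\le\Lambda\omega^{4/3}.
\end{align*}
\end{lemma}

\begin{lemma}[Smooth images need small changes of the filters]\label{lem:smooth}
For every $x\in\mathcal X_\alpha$ there is a $\Delta$, depending on $x$ and $\theta_0$ but not on $A$, such that $\|\Delta\|\le N:=\Lambda\sqrt k\,\eps$ and $|\J\Delta-x|\le C\eps$.
\end{lemma}

\subsection{A potential function}

Put $\chi=1$ for Theorem~\ref{thm:sgd} and $\chi=n$ for Theorem~\ref{thm:gd}. Choose
\[
B=\chi^2\Lambda^{11}k^2\eps,\qquad R^2=\chi^3\Lambda^{14}k^{5/2}\eps^2,\qquad \|z\|=\frac{RB}N,\qquad \omega=\frac{\Lambda N}B=\chi^{-2}\Lambda^{-9}k^{-3/2}.
\]
The hypotheses of either theorem imply~\eqref{eq:standing}. Direct substitution gives
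\begin{equation}\label{eq:par}
B\Lambda\omega^{4/3}\le\frac\eps{\sqrt\chi},\qquad \Lambda^2R\omega\le\frac\eps{\sqrt\chi},\qquad \chi B^2\Lambda\omega=R^2,\qquad \Lambda R\le B,\qquad \|z\|\ge\Lambda B .
\end{equation}
Condition on a $\theta_0$ for which the three lemmas hold. Take $\Delta$ from Lemma~\ref{lem:smooth} for $x^*$, and set $\theta^*=\theta_0+\Delta/B$ and $u=\J\Delta-x^*$. Both are independent of $A$, and $|u|\le C\eps$.

We work in the coordinates $\|z\|w=(\|z\|\theta,\nu,\|z\|b)$. In these coordinates the algorithms take gradient steps of size $\gamma_t$ and $\gamma$. We compare the iterate with a reference point that moves as the bias is cancelled. For a sequence $B=\beta_0\ge\beta_1\ge\dots\ge0$ chosen below, define
\[
d_t=\nu_t-(B-\beta_t)e,\qquad V_t=\big(\|z\|(\theta_t-\theta^*),\ d_t,\ \|z\|(b_t+B)\big),\qquad \Phi_t=\|V_t\|^2 .
\]
Then $\Phi_0\le R^2$. Define two images by
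\[
r_t=G(z;w_t)-x^*+\beta_t\one,\qquad (q_t)_p=\ip{\nabla G_p}{V_t},
\]
where the gradient is taken at the current iterate in the new coordinates.

Call $t$ \emph{good} if $\Phi_t\le\Lambda^2R^2/4$. At a good time $\|d_t\|\le\Lambda R$, and each of $\|\theta_t-\theta^*\|$, $\|\theta_t-\theta_0\|$ and $|b_t+B|$ is at most $\omega$. Also $\|\nu_t\|\le3B$, so Lemma~\ref{lem:pert} and~\eqref{eq:par} give
\begin{equation}\label{eq:grad}
\|\nabla G_p\|\le C .
\end{equation}
Dropping the index $t$, we have the exact formulas
\begin{align*}
G_p&=\ip d{h_p(\theta)}+(B-\beta)\ip e{h_p(\theta)}+b,\\
q_p&=\ip d{h_p(\theta)}+\ip{(B-\beta)e+d}{Dh_p(\theta)(\theta-\theta^*)}+b+B .
\end{align*}
Let $\ell_p=\ip d{h_p(\theta_0)}+b+B+B\J_p(\theta-\theta^*)$. Replace the terms at $\theta$ by their linearizations at $\theta_0$, using Lemmas~\ref{lem:flat} and~\ref{lem:pert}. The errors are $O(\|d\|\Lambda\omega+B\Lambda\omega^{4/3}+\beta\Lambda\omega)$. By~\eqref{eq:par}, at every good time,
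\begin{gather}
\|q-\ell\|_\infty+\|r-\ell-u\|_\infty\le C\big(\eps/\sqrt\chi+\beta\Lambda\omega\big),\label{eq:key}\\
\max_p|q_p-\ip d{h_p(\theta_0)}|\le CB\Lambda\omega .\label{eq:crude}
\end{gather}
We will also use that $(\beta\Lambda\omega)^2\le\beta B\Lambda\omega$.

\subsection{Proof of Theorem~\ref{thm:sgd}}

Take $\gamma_t=L^2/m$ for $t<m/2$ and $\gamma_t=R^2/(m\eps^2)$ for $t\ge m/2$. Both values are at most $1/L$. Let $\beta_{t+1}=(1-\gamma_t\lambda)\beta_t$, so that the reference output vector moves by $\gamma_t\beta_t\bar h$ at step $t$. Then $\sum_t\gamma_t\beta_t\le\pi B$, and $\beta_t\le B\exp(-L^2/2\pi)\le\eps$ for $t\ge m/2$.

Put $\tilde A_t=\sqrt{m/n}\,A_t\sim\mathcal N(0,I/n)$ and $\tilde\eta_t=\sqrt{m/n}\,\eta_t$. Then $\sum_t\tilde\eta_t^2\le m\eps^2$, and
\[
\nabla\mathcal L_t=\big(\ip{\tilde A_t}{r_t-\beta_t\one}-\tilde\eta_t\big)\sum_p\tilde A_{t,p}\nabla G_p .
\]
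The row $\tilde A_t$ is independent of $w_t$. Let $\E_t$ denote the expectation over this row. Then $\E_t\ip{\nabla\mathcal L_t}{V_t}=(r_t-\beta_t\one,q_t)$. At a good time,~\eqref{eq:grad} and the Gaussian fourth moment give $\E_t\|\nabla\mathcal L_t\|^2\le C(|r_t|^2+\beta_t^2+\tilde\eta_t^2)$. Therefore
\[
\E_t\Phi_{t+1}-\Phi_t\le-2\gamma_t\Big[(r_t,q_t)+\beta_t\big(\ip{d_t}{\bar h}-(\one,q_t)\big)\Big]+C\gamma_t^2\big(|r_t|^2+\beta_t^2+\tilde\eta_t^2\big).
\]
By~\eqref{eq:crude}, $|\ip{d_t}{\bar h}-(\one,q_t)|\le CB\Lambda\omega$. By~\eqref{eq:key},
\[
(r_t,q_t)\ge\tfrac12|r_t|^2-\tfrac12|r_t-q_t|^2\ge\tfrac12|r_t|^2-C\eps^2-C\beta_tB\Lambda\omega .
\]
Hence at a good time
\begin{equation}\label{eq:drift}
\E_t\Phi_{t+1}-\Phi_t\le-\tfrac12\gamma_t|r_t|^2+C\gamma_t\big(\eps^2+\tilde\eta_t^2+\beta_tB\Lambda\omega+\gamma_t\beta_t^2\big).
\end{equation}
The error terms are deterministic, and they sum to $O(R^2)$:
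\[
\sum_t\gamma_t(\eps^2+\tilde\eta_t^2)\le2R^2,\qquad
\sum_t\gamma_t\beta_tB\Lambda\omega\le\pi R^2,\qquad
\sum_t\gamma_t^2\beta_t^2\le\frac{\pi L^2B^2}m+R^2\le2R^2 .
\]
The last step uses $B^2/R^2=\Lambda^8k^{3/2}$.

Let $t_*$ be the first time that is not good, or $m$ if this is smaller. Summing~\eqref{eq:drift} up to this stopping time gives
\[
\E\Big[\Phi_{t_*}+\tfrac12\sum_{t<t_*}\gamma_t|r_t|^2\Big]\le CR^2 .
\]
By Markov's inequality, with probability at least $0.95$ the bracket is at most $20CR^2$, which is less than $\Lambda^2R^2/4$. In that case $t_*=m$, and the average of $|r_t|^2$ over $m/2\le t<m$ is $O(\eps^2)$. At these times $\beta_t\le\eps$, so Jensen's inequality gives $|\hat x-x^*|^2\le C\eps^2$. The total failure probability is at most $0.05+1/n$. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}

Write $[x,x']=\ip{Ax}{Ax'}/n$ and $[x]^2=[x,x]$. We claim that, with probability at least $1-C\exp(-m/C)\ge1-1/n$,
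\begin{gather}
[x]\le3\sqrt n\,|x|\ \text{ for all }x,\qquad [u]\le2|u|,\qquad \tfrac12\le[\one]^2\le2,\label{eq:A1}\\
|f|\le2[f]+20\Lambda\|\Delta'\|/\sqrt m\quad\text{for all }f=a\one+\J\Delta',\ a\in\R .\label{eq:A2}
\end{gather}
The bounds~\eqref{eq:A1} are standard. For~\eqref{eq:A2} we use Gordon's theorem~\cite{gordon}: if a subset of the unit sphere has Gaussian width $\mathrm w$, then with probability at least $1-\exp(-t^2/2)$ all its points satisfy $\sqrt m\,\|Ax\|\ge\sqrt{m-1}-\mathrm w-t$. Apply it to the vectors $f/\sqrt n$ with $|f|=1$ and $\|\Delta'\|\le\sqrt m/(20\Lambda)$. We have $\|\J\|_F\le2\Lambda\sqrt n$. Splitting $f$ into its constant and mean-zero parts gives $\mathrm w\le1+\sqrt m/10$. So $[f]\ge1/2$ on this set, and~\eqref{eq:A2} follows by scaling.

Choose
\[
M=\frac{n^2B^2}{R^2}\ge n,\qquad \lambda_L=\frac{M\|z\|^2}2,\qquad \gamma=\frac1{LM},\qquad T=\Big\lceil\frac{R^2}{\gamma\eps^2}\Big\rceil\le n^{C}.
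\]
Write $d_t=\mu_te+d_t^\perp$ with $d_t^\perp$ orthogonal to $\one$. The penalty equals $\frac M2\|d_t^\perp\|^2$. Let $\beta_{t+1}=(1-\gamma[\one]^2/\pi)\beta_t$. Then $\sum_t\gamma\beta_t\le2\pi B$, and $\beta_t\le\eps/\sqrt n$ for $t\ge T/2$.

\emph{Optimization.} Consider a good time and drop the index $t$. Since $\|e\|^2=\pi$, the part of $\Phi_{t+1}-\Phi_t$ that is linear in the step equals $-2\gamma I$, where
\[
I=\Big([r,q]-\tfrac1n\ip\eta{Aq}\Big)+M\|d^\perp\|^2+\beta\,[\one,\mu\one-q].
\]
By~\eqref{eq:key} and~\eqref{eq:A1}, $[q-r]\le C(\eps+\sqrt n\,\beta\Lambda\omega)$. Also $\|\eta\|\le\sqrt n\,\eps$. So the term in parentheses is at least $\frac12[r]^2-C\eps^2-Cn\beta B\Lambda\omega$. By~\eqref{eq:crude} and Lemma~\ref{lem:flat}, $\|q-\mu\one\|_\infty\le C(\|d^\perp\|+B\Lambda\omega)$. So the last term of $I$ has absolute value at most
\[
Cn\beta\big(\|d^\perp\|+B\Lambda\omega\big)\le\tfrac12M\|d^\perp\|^2+Cn^2\beta^2/M+Cn\beta B\Lambda\omega .
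\]
By~\eqref{eq:grad} and~\eqref{eq:A1}, $\|\nabla\mathcal L\|^2\le Cn([r]^2+\beta^2+\eps^2)$. So the part of $\Phi_{t+1}-\Phi_t$ that is quadratic in the step is at most
\[
\frac{C\gamma}L\big([r]^2+M\|d^\perp\|^2+\eps^2+n\beta^2/M\big).
\]
Combining these estimates,
\[
\Phi_{t+1}-\Phi_t\le-\tfrac12\gamma\big([r_t]^2+M\|d_t^\perp\|^2\big)+C\gamma\big(\eps^2+n\beta_tB\Lambda\omega+n^2\beta_t^2/M\big).
\]
Over $t<T$ the error terms sum to at most $C(R^2+nB^2\Lambda\omega+n^2B^2/M)=O(R^2)$. By induction, $\Phi_t\le CR^2$ for all $t\le T$, so all these times are good. Moreover, the average of $[r_t]^2+M\|d_t^\perp\|^2$ over $T/2\le t<T$ is $O(\eps^2)$.

\emph{Recovery.} For $t\ge T/2$ let $f_t=(\mu_t+b_t+B)\one+B\J(\theta_t-\theta^*)$. By~\eqref{eq:key} and Lemma~\ref{lem:flat},
\[
\|r_t-f_t-u\|_\infty\le C\big(\eps/\sqrt n+\|d_t^\perp\|\big).
\]
Hence $[f_t]\le[r_t]+C(\eps+\sqrt n\,\|d_t^\perp\|)$. From $\Phi_t\le CR^2$ we get $B\|\theta_t-\theta^*\|\le CN$. Since $\Lambda N/\sqrt m\le\eps$, inequality~\eqref{eq:A2} gives $|f_t|\le2[f_t]+C\eps$. Therefore
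\[
|r_t|^2\le C\big([r_t]^2+M\|d_t^\perp\|^2+\eps^2\big).
\]
Averaging over $t$ and applying Jensen's inequality completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) We may assume $m\le3n/4$. Let $P$ project onto the Fourier modes whose frequency has an odd coordinate. This space has dimension $3n/4$ and contains $x^*$. For $j<L$, the matrix $\mathbb I\{p\equiv p'\ (\mathrm{mod}\ 2^j)\}$ annihilates it. So $PK$ is a multiple of $P$, and $P\hat x\in Px_0+\mathrm{range}(PA^T)$. This range is a uniformly random $m$-dimensional subspace of the range of $P$, independent of $x_0$. Thus $\E|\hat x-x^*|^2\ge(1-\frac{4m}{3n})\E|x^*-Px_0|^2$. The claim follows because $\E Px_0=0$.

(b) Let $F=\lceil\sqrt m\rceil$, and let $\mathcal V$ consist of the real images with frequencies in $[-F,F]^2$. Then $\dim\mathcal V\ge4m$. By Parseval's identity, every $x\in\mathcal V$ satisfies $|x(\cdot+d)-x|\le\min(2,4\pi F\|d\|_\infty/2^L)\,|x|$. So the sphere $|x|=\rho:=F^{-\alpha}/(4\pi)$ of $\mathcal V$ lies in $\mathcal X_\alpha$.

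Draw $x^*$ uniformly from this sphere, and let $x'$ be its projection onto $\mathcal V\cap\ker A$. By Markov's inequality, $|x'|^2\ge\rho^2/2$ with probability at least $1/2$. Changing the sign of $x'$ preserves both $y$ and the law of $x^*$. For at least one of the two signs the error is at least $|x'|$. So $|\hat x-x^*|^2\ge\rho^2/2$ with probability at least $1/4$, and the same holds for some fixed $x^*$. \qed

\section{Proof of Lemmas for the Output and the Jacobian}\label{app:B}

Put $\delta=\omega^4$. Each failure probability below is at most $n^C\exp(-L^2)$, so together they are less than $1/n$. We repeatedly use Bernstein's inequality: for $\tau\le1$, an average of $c$ i.i.d.\ variables of bounded sub-exponential norm is within $\tau$ of its mean with probability at least $1-2\exp(-c\tau^2/C)$.

\subsection{Proof of Lemma~\ref{lem:flat}}

Reveal the layers in order. By Bernstein's inequality we may assume that each entry of $\Gamma_l$ is within $\tau_0=\delta/L^3$ of its conditional mean. On the diagonal, that mean is an average of diagonal entries of $\Gamma_{l-1}$. So $|\Gamma_l(p,p)-1|\le l\tau_0$. By~\eqref{eq:kappa} and the Lipschitz property of $\kappa$, the largest entry of $|\Gamma_l-K_l|$ grows by at most $CL\tau_0$ per layer. This gives the event
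\[
\mathcal E:\qquad |\Gamma_l(p,p')-K_l(p,p')|\le\delta\quad\text{for all }l,p,p' .
\]
On $\mathcal E$, both $\ip{\bar h}{h_p(\theta_0)}$ and $\|\bar h\|^2$ are within $\delta$ of $\lambda$. This settles the case $e=e_1$. The quantity $\ip{e_2}{h_p(\theta_0)}$ is an average over channels, with conditional mean $(\mathcal A\Gamma_{L-1})(p,p)^{1/2}$. Another application of Bernstein's inequality shows that, for both choices of $e$,
\begin{equation}\label{eq:flat}
|\ip e{h_p(\theta_0)}-1|\le C\delta\le\omega^2 .
\end{equation}
This proves the lemma. \qed

\subsection{Propagation of one perturbation}

Let $D_l(p)=\mathrm{diag}(\mathbb I\{g_l(p)>0\})$. The \emph{propagation} of a field $\xi:\mathbb T_j\to\R^c$ is defined by
\[
\dot h_j=\xi,\qquad \dot g_l=W_l\dot h_{l-1},\qquad \dot h_l=D_l\dot g_l\qquad(l>j).
\]
The next lemma says that the part of a perturbation which rescales the features is interpolated by $S$.

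\begin{lemma}\label{lem:prop}
Let $\delta\le\tau\le L^{-2}$, let $\xi$ depend only on layers $1,\dots,j$, and let $\rho:\mathbb T_j\to[0,1]$ be deterministic. Put $\rho_l=S^{l-j}\rho$ and
\[
Z_l=\max_{p,p'}\big|\ip{\dot h_l(p)-\rho_l(p)h_l(p)}{h_l(p')}\big| .
\]
Outside an event of probability $n^3\exp(-c\tau^2/C)$, the conditions $\mathcal E$, $\|\xi\|_*\le2$ and $Z_j\le\tau$ imply that $\|\dot g_l\|_*\le4$ for all $l>j$. If $j<L$, they also imply that, for all $p$ and both choices of $e$,
\[
\big|\ip e{\dot h_L(p)-\rho_L(p)h_L(p)}\big|\le CL\tau .
\]
\end{lemma}

\begin{proof}
Reveal the layers in order, and stop if one of the bounds defining $\mathcal E$ fails. Fix $l$, $p$ and $p'$, and condition on the layers before $l$. Let $X,Y,Y'$ be the values of $\dot g_l(p),g_l(p),g_l(p')$ in one channel, multiplied by $\sqrt{c/2}$. These triples are centered Gaussian and i.i.d.\ over channels. Each quantity below is an average over channels, so by Bernstein's inequality we may assume it is within $\tau$ of its conditional mean.

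The variance of $X$ is at most $\|\dot h_{l-1}\|_*^2$. The mean of $\|\dot g_l(p)\|^2$ is $2\E X^2$. By symmetry, the mean of $\|\dot h_l(p)\|^2$ is $2\E X^2\mathbb I\{Y>0\}=\E X^2$. By induction, $\|\dot h_l\|_*^2\le4+L\tau\le5$ and $\|\dot g_l\|_*\le4$.

Let $\tilde X=X-\rho_l(p)Y$. If $p\not\equiv p'\pmod2$, then $\mathrm{Cov}(\tilde X,Y')=0$. Otherwise put $p_i=(p-i)/2$ and $p_i'=(p'-i)/2$. Then
\begin{align*}
\mathrm{Cov}(\tilde X,Y')={}&\frac14\sum_i\ip{\dot h_{l-1}(p_i)-\rho_{l-1}(p_i)h_{l-1}(p_i)}{h_{l-1}(p_i')}\\
&+\frac14\sum_i\big(\rho_{l-1}(p_i)-\rho_l(p)\big)\Gamma_{l-1}(p_i,p_i').
\end{align*}
The coefficients in the second sum add up to zero, and $K_{l-1}(p_i,p_i')$ does not depend on $i$. Hence $|\mathrm{Cov}(\tilde X,Y')|\le Z_{l-1}+\delta$. Taking $p'=p$ gives the same bound for $\mathrm{Cov}(\tilde X,Y)$.

Let $\sigma,\sigma'$ be the standard deviations of $Y,Y'$, and let $\cos\varphi$ be their correlation. Gaussian integration by parts gives
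\[
2\,\E\big[\tilde X\,\mathbb I\{Y>0\}\,Y'_+\big]=\frac{\sigma'}\sigma\,\frac{\sin\varphi}\pi\,\mathrm{Cov}(\tilde X,Y)+\Big(1-\frac\varphi\pi\Big)\mathrm{Cov}(\tilde X,Y').
\]
Since $h_l=D_lg_l$, the left side is the conditional mean of the inner product that defines $Z_l$. We have $\sin\varphi\le\varphi$ and $\sigma'/\sigma\le1+2\delta$. So $Z_l\le(1+2\delta)(Z_{l-1}+\delta)+\tau$, and therefore $Z_l\le CL\tau$ for all $l$.

For $e_1$, the quantity in the last claim is at most $\pi Z_L$. For $e_2$, the inner product is an average over channels with conditional mean $\sqrt{2\pi}\,\E[\tilde X\,\mathbb I\{Y>0\}]=\mathrm{Cov}(\tilde X,Y)/\sigma=O(L\tau)$.
\end{proof}

We also need a locality property. The parents of $p$ are $\lfloor p/2\rfloor-\{0,1\}^2$. By induction,
\begin{equation}\label{eq:anc}
\text{the ancestors of $p$ that lie $r$ levels earlier belong to }\lfloor p/2^r\rfloor-\{0,1,2\}^2 .
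\end{equation}
In particular, a point has at most nine ancestors at each level.

\subsection{Proof of Lemma~\ref{lem:pert}}

\emph{Step 1: bounds at initialization.} Put $s=\lceil L^5\omega^{2/3}c\rceil$ and $\tau=L^4\omega^{1/3}\le L^{-29}$. We claim that the following hold for all $j\ge1$, all fields $\xi$ on $\mathbb T_j$, and all $l>j$.
\begin{enumerate}
\item[(i)] If every $\xi(q)$ is $s$-sparse, then $\|\dot g_l\|_*\le C\|\xi\|_*$, any $s$ coordinates of $\dot g_l(p)$ have norm at most $C\tau\|\xi\|_*$, and $|\ip e{\dot h_L(p)}|\le CL\tau\|\xi\|_*$.
\item[(ii)] For arbitrary $\xi$, $\|\dot g_l\|_*\le CL^3\|\xi\|_*$.
\item[(iii)] Every $g_j(q)$ has at most $s/2$ coordinates of absolute value at most $L^4\omega^{2/3}/\sqrt c$.
\end{enumerate}
By linearity and~\eqref{eq:anc}, it suffices to treat fields supported at one point. Take a $1/2$-net of the unit sphere of each $s$-dimensional coordinate subspace, and let $\mathcal M$ be their union. Then $\log|\mathcal M|\le Cs\log(3c/s)\le CLs\le Cc\tau^2/L^2$. So we can take a union bound over pairs from $\mathcal M$, and over all levels and points, for events of probability $\exp(-c\tau^2/C)$.

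For $\xi'\in\mathcal M$, the variable $\ip{\xi'}{g_j(p')}$ is conditionally Gaussian with variance at most $3/c$. We may assume that all these variables are at most $\tau/2$ in absolute value. Then any $s$ coordinates of $h_j(p')$ have norm at most $\tau$. Hence Lemma~\ref{lem:prop} applies with $\rho=0$ to every element of $\mathcal M$ placed at any point. The variables $\ip{\xi'}{\dot g_l(p)}$ are conditionally Gaussian with variance at most $C/c$, so we may assume that they are at most $\tau$ in absolute value. Passing from the nets to all sparse vectors costs a constant factor. This proves (i) for $j<L$. For $j=L$ only the last bound of (i) is needed, and it holds because any $s$ coordinates of $e$ have norm at most $\pi\tau$.

The same argument works with sparsity $\lceil c/L^6\rceil$ and tolerance $L^{-2}$. Every vector is a sum of at most $L^6$ such sparse vectors with disjoint supports, so the Cauchy--Schwarz inequality gives (ii). The count in (iii) is conditionally binomial with mean at most $L^4\omega^{2/3}c$, so Hoeffding's inequality gives (iii).

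\emph{Step 2: the Jacobian near initialization.} Let $\theta=\theta_0+E$ with $\|E\|\le\omega$, and mark quantities at $\theta$ with a prime. Call $\theta$ \emph{regular} if $\|g_l'-g_l\|_*\le2L^6\omega$ for all $l$. In that case at most $4L^4\omega^{2/3}c\le s/2$ coordinates of $g'_l(p)-g_l(p)$ exceed the threshold in (iii). So $D_l'(p)-D_l(p)$ has at most $s$ nonzero entries.

Fix a regular $\theta$ and a unit direction $\Delta$. The derivatives in this direction satisfy $\dot h_0=0$ and
\[
\dot g_l=W_l\dot h_{l-1}+f_l,\qquad \dot h_l=D_lW_l\dot h_{l-1}+D_lf_l+\psi_l,
\]
where
\[
f_l=E_l\dot h_{l-1}+\Delta_lh_{l-1}',\qquad \psi_l=(D_l'-D_l)\dot g_l .
\]
Thus $\dot h$ is the sum over $j$ of the propagations of $D_jf_j$ and of the $s$-sparse fields $\psi_j$. Let $M_g,M_f,M_\psi$ be the largest values of $\|\dot g_l\|_*,\|f_l\|_*,\|\psi_l\|_*$. By (i) and (ii),
\[
M_f\le2\omega M_g+4,\qquad M_\psi\le CL^4M_f+CL\tau M_\psi,\qquad M_g\le CL^4M_f+CLM_\psi .
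\]
Since $L\tau$ and $L^5\omega$ are small, we get $M_f\le5$, $M_\psi\le CL^4$ and $M_g\le L^6$.

Along the segment $\theta_0+tE$, the pre-activations are continuous and piecewise polynomial in $t$. For all but finitely many $t$, their derivatives are given by the recursion above. As long as the segment is regular, they have therefore moved by at most $L^6\omega$, which is half of the allowed amount. By continuity, the whole segment is regular. This proves the first two bounds of the lemma.

\emph{Step 3: stability.} At $\theta_0$ the recursion has $f_l=\Delta_lh_{l-1}$ and $\psi_l=0$. So $Dh_p(\theta)\Delta-Dh_p(\theta_0)\Delta$ is the sum over $j$ of the propagations of
\[
D_j\big(E_j\dot h_{j-1}+\Delta_j(h'_{j-1}-h_{j-1})\big)\qquad\text{and}\qquad\psi_j .
\]
The first field has norm at most $CL^6\omega$. By (ii) and the last bound in (i),
\[
\big|e^TDh_p(\theta)\Delta-\J_p\Delta\big|\le CL\cdot L^3\cdot L^6\omega+CL\cdot L\tau\cdot L^4\le\Lambda\omega^{1/3}.
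\]
This is the third bound. Integrating it along the segment gives the fourth. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

\emph{Step 1: a multilevel expansion.} On each grid, let $|\cdot|$ denote the root mean square. Let $x_l:\mathbb T_l\to\R$ be the averages of $x$ over dyadic squares of side $2^{L-l}$, and let $(Uf)(p)=f(\lfloor p/2\rfloor)$. By Jensen's inequality and the definition of $\mathcal X_\alpha$,
\[
|U^{L-l}x_l-x|\le2\cdot2^{-l\alpha},\qquad |x_l(\cdot-d)-x_l|\le2\cdot2^{-l\alpha}\quad\text{for }d\in\{0,1,2\}^2 .
\]
Each value of $S^rx_l$ is a convex combination of the values of $x_l$ at the points in~\eqref{eq:anc}. So $|S^rx_l-U^rx_l|\le C2^{-l\alpha}$ for all $r$. Put $a_0=x_0$ and $a_l=x_l-Sx_{l-1}$ for $1\le l\le J$. Then $|a_l|\le C2^{-l\alpha}$, and $\sum_{l\le J}S^{L-l}a_l=S^{L-J}x_J$. Hence
\[
\Big|\sum_{l\le J}S^{L-l}a_l-x\Big|\le C\eps,\qquad \|a\|^2:=\sum_{l\le J}4^l|a_l|^2\le CLk\eps^2 .
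\]

\emph{Step 2: realizing it with the filters.} Let $H_l$ be the matrix with columns $h_l(q)$, $q\in\mathbb T_l$. For $l\le J$, the event $\mathcal E$ and~\eqref{eq:mineig} give
\[
\lambda_{\min}(H_l^TH_l)\ge(1+l/2)^{-2}-k\delta\ge L^{-2}.
\]
With $H_l^+$ the pseudoinverse, define
\[
\Delta_{l+1,i}=W_{l+1,i}\,H_l\,\mathrm{diag}(a_l)\,H_l^+\qquad(0\le l\le J),
\]
and let the other blocks of $\Delta$ be zero. By the standard bound for Gaussian matrices, we may assume that every $W_{l,i}$ has spectral norm at most $2$. Then $\|\Delta\|\le CL\|a\|\le\Lambda\sqrt k\,\eps$.

We have $\Delta_{l+1}h_l=W_{l+1}(a_lh_l)$. So $Dh_p(\theta_0)\Delta$ is the sum over $l$ of the propagations of the fields $a_lh_l$. For each $l\le J$ and $q\in\mathbb T_l$, apply Lemma~\ref{lem:prop} with $\tau=\delta$, with $\rho$ the indicator of $q$, and with $\xi=\rho h_l$. Here $Z_l=0$, and these events do not depend on $x$. By linearity and~\eqref{eq:flat},
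\[
\Big\|\J\Delta-\sum_{l\le J}S^{L-l}a_l\Big\|_\infty\le CL\delta\sum_{l,q}|a_l(q)|\le CL\delta\sqrt k\,\|a\|\le\eps .
\]
Together with Step 1, this gives $|\J\Delta-x|\le C\eps$. \qed

\end{document}
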